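\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fM}{\mathbf{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
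\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning rate adaptive stochastic gradient descent
beyond quadratic problems: convergence analyses for
non-convex losses, momentum, and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) methods which move to the next entry of a sequence $(\nu_k)$ of learning rates whenever the loss on an independent test batch increases. Dereich, Jentzen, and Riekert proved that this rule converges along certain random times for plain SGD, an isotropic quadratic loss, and non-degenerate data. We prove convergence of the same rule for smooth non-convex losses and arbitrary bounded data, with or without momentum, and we extend the analysis to Adam. For the quadratic problem we obtain mean square convergence of the whole sequence, the exact order of the error for polynomial $(\nu_k)$, and a zero-one law: the iterates converge almost surely if $\nu_k\ln k\to0$ and with probability zero otherwise. For smooth neural networks we show that bounded momentum SGD trajectories approach the critical points, whatever the initial learning rate. The proofs rest on an inequality that controls the change of every sample loss by the probability of a test loss increase and the decrease of the objective.
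\end{abstract}

\tableofcontents

\section{Introduction}

Gradient noise keeps \emph{stochastic gradient descent} (SGD) and the Adam optimizer \cite{KB} from settling down unless their learning rates decay (cf.\ \cite{DGJ}). Instead of prescribing the decay, one can let observed values of the loss trigger it. Dereich, Jentzen, and Riekert \cite{DJR} proposed methods of this kind, tested them on neural networks, and analyzed the following model, which we call the \emph{test loss rule}. After each step the old and the new iterate are compared on a fresh test batch, and the learning rate is reduced if the new iterate is worse. Their convergence theorem \cite[Theorems~1.1 and~7.1]{DJR} concerns plain SGD, multiples of the loss $\|\theta-x\|^2$, and bounded data whose support has interior points. It gives mean square convergence along the random times $N_t$ at which the sum of the learning rates reaches $t$. Its proof uses the explicit invariant measure of a linear recursion.

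In this article we establish convergence of the unchanged rule for general smooth losses (cf.\ Section~\ref{sec:main}). Theorem~\ref{thm:intro} below states the result for momentum SGD, in a setting where no assumption on the trajectories is needed.

In Theorem~\ref{thm:intro} the $n$-th step is trained on $X_{n,1},\dots,X_{n,M}$ and tested on $X_{n,-1},\dots,X_{n,-\fM}$. The data may have any law with compact support $S$, for instance the empirical law of a finite data set. The variable $I_n$ records whether the test loss increases, and $K_n$ is the current position in the sequence $(\nu_k)$. The number $\alpha$ is the momentum parameter. For $\alpha=0$ and strictly decreasing $(\nu_k)$ the algorithm is exactly that of \cite[Theorem~1.1]{DJR}. The loss $\|\theta-x\|^2$ satisfies \eqref{eq:lip} and \eqref{eq:diss} with $L=2$, and $\nu_1L<2$ is then the condition $\nu_1<1$ imposed there.

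\begin{theorem}[The test loss rule for non-convex losses]\label{thm:intro}
Let $d,\mathfrak d,M,\fM\in\N$, $\alpha\in[0,1)$, $L,\lambda,\Lambda\in(0,\infty)$, let $S\subseteq\R^{\mathfrak d}$ be compact, let $X_{n,m}$, $(n,m)\in\Z^2$, be i.i.d.\ $S$-valued random variables whose law has support $S$, let $\ell\colon\R^d\times S\to\R$ be continuous with a continuous gradient $\nabla_\theta\ell$, assume for all $\theta,\theta'\in\R^d$, $x\in S$ that
\begin{align}
\|\nabla_\theta\ell(\theta,x)-\nabla_\theta\ell(\theta',x)\|&\le L\|\theta-\theta'\|,\label{eq:lip}\\
\ip{\theta}{\nabla_\theta\ell(\theta,x)}&\ge\lambda\|\theta\|^2-\Lambda,\label{eq:diss}
\end{align}
let $\cL(\theta)=\E[\ell(\theta,X_{1,1})]$ and $\cC=\{\nabla\cL=0\}$, let $(\nu_k)_{k\in\N}\subseteq(0,2/L)$ be non-increasing with $\nu_k\to0$ and $\sum_k\nu_k=\infty$, let $\Theta_0$ be an $\R^d$-valued random variable independent of the data, let $\m_0=0$, for $n\in\N$ let
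\begin{gather}
\m_n=\alpha\m_{n-1}+\frac{1-\alpha}{M}\sum_{m=1}^M\nabla_\theta\ell(\Theta_{n-1},X_{n,m}),
\qquad \Theta_n=\Theta_{n-1}-\gamma_n\m_n,\notag\\
\gamma_n=\nu_{K_n},\quad K_n=1+\sum_{j=1}^{n-1}I_j,\quad
I_n=\one\Bigl\{\sum_{m=1}^{\fM}\ell(\Theta_n,X_{n,-m})>\sum_{m=1}^{\fM}\ell(\Theta_{n-1},X_{n,-m})\Bigr\},\label{eq:rule}
\end{gather}
and let $N_t=\min\{n\in\N_0\colon\sum_{j=1}^n\gamma_j\ge t\}$. Then the following statements hold.
\begin{enumerate}
\item Almost surely $\sup_n\|\Theta_n\|<\infty$ and $\liminf_{n}\dist(\Theta_n,\cC)=0$.
\item If every critical point of $\cL$ is a global minimizer, then $\dist(\Theta_n,\cC)\to0$ as $n\to\infty$ and $\dist(\Theta_{N_t},\cC)\to0$ as $t\to\infty$, both in probability.
\item If $\nu_k\ln k\to0$ and $\cL(\cC)$ has empty interior (which is automatic for $\cL\in C^d$), then almost surely $\cL(\Theta_n)$ converges and $\dist(\Theta_n,\cC)\to0$.
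\item If $\nu_k\ln k\not\to0$, then with probability zero $(\Theta_n)$ converges to a point $\theta$ with $\nabla_\theta\ell(\theta,\cdot)\not\equiv0$.
\end{enumerate}
\end{theorem}

The bound $2/L$ is sharp: for $d=1$, $\ell(\theta,x)=\theta^2$, $\alpha=0$, and $\nu_1=\Theta_0=1$ the test loss never increases and $\Theta_n=(-1)^n$. We deduce Theorem~\ref{thm:intro} from Theorem~\ref{thm:main}, which also covers Adam and losses without global Lipschitz or growth bounds. The same analysis gives three further results.
\begin{itemize}
\item For the quadratic problem of \cite{DJR}, with any non-constant bounded data, $\Theta_n$ converges in mean square along the deterministic times $n$ as well as along $N_t$. It converges almost surely if and only if $\nu_k\ln k\to0$. The same holds for Adam on symmetric data that are not confined to a hyperplane (Corollary~\ref{cor:quad}).
\item For smooth neural networks of any depth, in regression with label noise or in classification, the conclusion of item (iii) holds on bounded trajectories with no restriction on $\nu_1$ (Corollary~\ref{cor:ann}).
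\item For plain SGD with uniformly bounded iterates, non-vanishing noise, and $\nu_k\asymp k^{-p}$, the learning rate $\gamma_n$ has order $n^{-p}$ outside an exponentially unlikely event. For the quadratic problem this is also the exact order of the mean square error (Theorem~\ref{thm:rates}).
\end{itemize}
Non-smooth losses, unbounded data, and the grid search used in the simulations of \cite{DJR} are not treated here.

The difficulty is that the rule reads only the sign of a noisy difference. Reductions can be rare or can stop altogether, and the learning rates are correlated with the path. We start from an inequality that holds for every optimizer (Lemma~\ref{lem:basic}): a step that changes some sample loss either has a chance of causing a reduction or lowers the objective. Summing it, we bound the time spent in regions with gradient noise in terms of the reductions (Proposition~\ref{prop:occ}). This bound replaces the invariant measures of \cite{DJR}. To reach a deterministic time $n$ we stop the process when the sum of learning rates that is still \emph{guaranteed} before time $n$ falls below a threshold (Lemma~\ref{lem:noise}).

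We turn to related work. Advancing a learning rate sequence only when a sign test fires is an idea of Kesten \cite{Kesten}, developed further in, for example, \cite{DelJud,PC}. These tests, like the diagnostic of Pflug studied in \cite{CT,PDF}, use consecutive gradients. A different step size scheme based on noisy function values is analyzed in \cite{LSK}. For almost sure convergence with AdaGrad step sizes, and with diminishing Polyak and Armijo step sizes, see \cite{LO} and \cite{ZSG}. For the test loss rule we know of no convergence result other than that of \cite{DJR}.

The vector field that governs Adam was introduced in \cite{DJ}. For deterministic learning rates, \cite{DJK} shows that Adam follows the flow of this field, and \cite{DDJW} shows for a class of quadratic problems that Adam finds the minimizer only if the data are symmetric. Our statements on Adam are counterparts of these results for the test loss rule. A priori bounds for Adam can be found in \cite{DGJ,DGJR,DDJ}.

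The passage from an averaging estimate to convergence is the classical ODE method \cite{KC,Benaim}. In particular, the condition $\gamma_n\ln n\to0$ for deterministic learning rates and the use of Lyapunov functions whose critical values have empty interior come from that literature; see \cite[Propositions~4.4 and~6.4]{Benaim}. The new part is the control of the learning rates that the test loss rule produces.

The article has five more sections. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:test} analyzes the test loss, and Section~\ref{sec:avg} turns this analysis into an averaging estimate. Section~\ref{sec:bounds} provides a priori bounds. Section~\ref{sec:main} combines these ingredients to prove Theorem~\ref{thm:main}, Theorem~\ref{thm:intro}, and the three results listed above.

\section{Algorithmic descriptions}\label{sec:alg}

This section fixes one framework for momentum SGD and Adam and records the elementary bounds that hold while the iterates stay in a ball.

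\subsection{Momentum SGD and Adam with the test loss rule}

Squares, roots, and quotients of vectors are taken componentwise. We write $z^{(i)}$ for the $i$-th component of $z$, and $\nabla\ell$ and $\partial_i\ell$ for derivatives with respect to $\theta$.

\begin{framework}[Optimizers with the test loss rule]\label{fw}
Let $d,\mathfrak d,M,\fM\in\N$, $\alpha,\beta\in[0,1)$, $\zeta>0$, let $S\subseteq\R^{\mathfrak d}$ be compact, let $X_{n,m}$, $(n,m)\in\Z^2$, be i.i.d.\ $S$-valued random variables whose law has support $S$, let $\ell\colon\R^d\times S\to\R$ be continuous with a continuous gradient $\nabla\ell$, let
\[
\cL(\theta)=\E[\ell(\theta,X_{1,1})],\qquad
g_n(\theta)=\frac1M\sum_{m=1}^M\nabla\ell(\theta,X_{n,m}),\qquad
a(\theta)=\max_{x\in S}\|\nabla\ell(\theta,x)\|,
\]
let $(\nu_k)_{k\in\N}\subseteq(0,\infty)$ be non-increasing with $\nu_k\to0$ and $\sum_k\nu_k=\infty$, let $\Theta_0$ be independent of the data, let $\m_0=\vv_0=0$, and for $n\in\N$ let $\gamma_n,K_n,I_n$ be given by \eqref{eq:rule} and let
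\begin{gather*}
G_n=g_n(\Theta_{n-1}),\qquad \m_n=\alpha\m_{n-1}+(1-\alpha)G_n,\qquad
\vv_n=\beta\vv_{n-1}+(1-\beta)G_n^2,\\
\Theta_n=\Theta_{n-1}-\gamma_nU_n,\qquad
U_n=\begin{cases}\m_n&\text{for momentum SGD},\\[1mm]
\dfrac{\m_n/(1-\alpha^n)}{\zeta+\sqrt{\vv_n/(1-\beta^n)}}&\text{for Adam}.\end{cases}
\end{gather*}
\end{framework}

Framework~\ref{fw} is in force from now on. Plain SGD is momentum SGD with $\alpha=0$. We put
\[
t_n=\sum_{j=1}^n\gamma_j,\qquad N_t=\min\{n\in\N_0\colon t_n\ge t\},\qquad
\cE=\{\sup_n\|\Theta_n\|<\infty\},\qquad \cA=\Bigl\{\sum_nI_n<\infty\Bigr\}.
\]
The sequence $(\gamma_n)$ is non-increasing and $\gamma_n\ge\nu_n$, so $t_n\to\infty$. The complement of $\cA$ is $\{\gamma_n\to0\}$. Let $\F_n$ be generated by $\Theta_0$ and the $X_{j,m}$ with $1\le j\le n$, and let $\G_n$ be generated by $\F_{n-1}$ and $X_{n,1},\dots,X_{n,M}$. Then $K_n$ and $\gamma_n$ are $\F_{n-1}$-measurable, $\Theta_n$ is $\G_n$-measurable, and the $n$-th test batch is independent of $\G_n$. We set
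\[
q_n=\P(I_n=1\mid\G_n),\qquad \Delta_n(x)=\ell(\Theta_n,x)-\ell(\Theta_{n-1},x).
\]

The example after Theorem~\ref{thm:intro} shows that we must exclude oscillations which the test loss cannot see. Either of the following hypotheses is enough.
\begin{enumerate}[label=(H\arabic*)]
\item The method is momentum SGD, \eqref{eq:lip} holds, and $\nu_1L<2$.
\item For every $\theta\in\R^d$ there exist $x\in S$, $i\in\{1,\dots,d\}$, $s\in\{-1,1\}$ such that $s\,\partial_i\ell(\theta',x)>0$ for all $\theta'$ with $\ell(\theta',\cdot)=\ell(\theta,\cdot)$.
\end{enumerate}
Hypothesis (H2) involves neither the optimizer nor the learning rates. It is verified for quadratic problems and for neural networks in Section~\ref{sec:main}.

\subsection{Mean fields and localization}\label{sec:loc}

For a bounded sequence $z=(z_0,z_1,\dots)$ in $\R^d$ let
\[
\Psi(z)=(1-\alpha)\sum_{k\ge0}\alpha^kz_k
\qquad\text{or}\qquad
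\Psi(z)=\frac{(1-\alpha)\sum_{k\ge0}\alpha^kz_k}{\zeta+\sqrt{(1-\beta)\sum_{k\ge0}\beta^kz_k^2}}
\]
for momentum SGD and Adam, respectively, and let
\[
V(\theta)=\E\bigl[\Psi(g_0(\theta),g_{-1}(\theta),\dots)\bigr].
\]
The function $V$ is continuous by dominated convergence. For momentum SGD $V=\nabla\cL$. For Adam $-V$ is the Adam vector field of \cite{DJ}.

Fix $R\in\N$ and let $\tau=\tau_R=\inf\{n\in\N_0\colon\|\Theta_n\|>R\}$. The events $\{\tau_R=\infty\}$ increase to $\cE$, so it suffices to prove statements about $\cE$ on $\{\tau=\infty\}$. Let $B_0=\max_{\|\theta\|\le R}a(\theta)$. For $1\le n\le\tau$ we have $\|\m_n\|\le B_0$, and the components of $\vv_n/(1-\beta^n)$ are at most $B_0^2$. Hence $U_n=P_n\m_n$ with a diagonal matrix $P_n$, which is the identity for momentum SGD and has diagonal entries between $(\zeta+B_0)^{-1}$ and $((1-\alpha)\zeta)^{-1}$ for Adam. By continuity we can therefore fix a deterministic closed ball $\B\supseteq\{\|\theta\|\le R\}$ and a constant $B\ge1$ with the following properties.
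\begin{itemize}
\item For $1\le n\le\tau$ we have $\Theta_0,\dots,\Theta_n\in\B$ and $\|\m_n\|,\|U_n\|\le B$, and the diagonal entries of $P_n$ lie in $[1/B,B]$.
\item We have $|\ell|,\|\nabla\ell\|\le B$ on $\B\times S$ and $\|V\|\le B$ on $\B$.
\item We have $\|\Psi(z)\|\le B$ whenever $\sup_k\|z_k\|\le B_0$.
\end{itemize}
The identity
\begin{equation}\label{eq:delta}
\Delta_n(x)=-\gamma_n\int_0^1\ip{\nabla\ell(\Theta_{n-1}-u\gamma_nU_n,x)}{U_n}\,\mathrm du
\end{equation}
shows that the functions $\Delta_n/\gamma_n$, $1\le n\le\tau$, are bounded by $B^2$ and have a common deterministic modulus of continuity on $S$. The letters $c$ and $C$ denote positive deterministic constants. They may change from line to line and never depend on a time index or a stopping time.

\section{Analysis of the test loss for general loss functions}\label{sec:test}

The two goals of this section are Proposition~\ref{prop:freeze}, on trajectories whose learning rate stops decreasing, and the occupation bound in Proposition~\ref{prop:occ}. We use L\'evy's conditional Borel--Cantelli lemma \cite[Theorem~12.15]{Williams}: if $(\mathbb H_n)$ is a filtration and $A_n\in\mathbb H_n$, then almost surely $\sum_n\one_{A_n}<\infty$ if and only if $\sum_n\P(A_n\mid\mathbb H_{n-1})<\infty$. With $\mathbb H_n=\G_{n+1}$ it gives
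\begin{equation}\label{eq:levy}
\textstyle\sum_nq_n<\infty\quad\text{almost surely on }\cA.
\end{equation}

\subsection{An inequality for the increments of the loss}

We first note that a batch average detects, with probability bounded away from zero, a continuous function that is large somewhere on $S$.

\begin{lemma}[Detection by batch averages]\label{lem:support}
Let $k,N\in\N$, $\delta>0$, and let $\mathcal H\subseteq C(S,\R^k)$ have a common modulus of continuity. Then there exists $c>0$ such that every $h\in\mathcal H$ with $\|h\|_\infty\ge\delta$ satisfies
$\P(\|\frac1N\sum_{m=1}^Nh(X_{1,m})\|\ge\delta/2)\ge c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Choose $\rho>0$ such that the members of $\mathcal H$ vary by at most $\delta/2$ over distances up to $\rho$. Cover $S$ by finitely many open balls of radius $\rho/2$ with centers in $S$, and let $p>0$ be the least of their probabilities. The ball of radius $\rho$ around a maximizer of $\|h\|$ contains one of them. With probability at least $p^N$ it contains all $N$ samples, and then the average has norm at least $\delta/2$.
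\end{proof}

In particular,
\[
\|h\|_*=\E\Bigl[\Bigl|\frac1\fM\sum_{m=1}^{\fM}h(X_{0,m})\Bigr|\Bigr],\qquad h\in C(S,\R),
\]
defines a norm with $\|\cdot\|_*\le\|\cdot\|_\infty$. For a random function this norm is evaluated pathwise.

\begin{lemma}[Increments of the loss and reductions]\label{lem:basic}
For all $n\in\N$ it holds almost surely that
\begin{equation}\label{eq:basic}
\|\Delta_n\|_*\le2\|\Delta_n\|_\infty\,q_n+\cL(\Theta_{n-1})-\cL(\Theta_n).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $Y=\frac1\fM\sum_{m=1}^\fM\Delta_n(X_{n,-m})$. Given $\G_n$, the variable $Y$ is bounded by $\|\Delta_n\|_\infty$, has mean $\cL(\Theta_n)-\cL(\Theta_{n-1})$ and absolute mean $\|\Delta_n\|_*$, and is positive with probability $q_n$. Take conditional expectations in $|Y|=2\max\{Y,0\}-Y$.
\end{proof}

\subsection{Long runs of similar data}

An i.i.d.\ sequence contains runs of logarithmic length (cf.\ \cite{ER}). The next lemma converts such runs into displacements of the iterates. It is used for (H2) and for the necessity of the condition $\nu_k\ln k\to0$.

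\begin{lemma}[Displacement along runs]\label{lem:runs}
Almost surely on $\cE$ the following holds. If there exist $x\in S$, $i\in\{1,\dots,d\}$, $s\in\{-1,1\}$ with $s\,\partial_i\ell(\vartheta,x)>0$ for all accumulation points $\vartheta$ of $(\Theta_n)$, then
\[
\liminf_{n\to\infty}\frac{\max_{n/2\le j,k\le n}\|\Theta_j-\Theta_k\|}{\gamma_n\ln n}>0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
Fix a countable base of non-empty relatively open subsets of $S$. For a member $O$ let $p=\P(X_{1,1}\in O)^M>0$, choose $b>0$ with $b\ln(1/p)\le1/2$, and let $l_n=\lfloor b\ln n\rfloor$. Call a block of $l_n$ consecutive steps an $O$-run if all its training data lie in $O$. This has probability at least $n^{-1/2}$. For large $n$ the interval $(n/2,n]$ contains at least $n/(3l_n)$ disjoint blocks, so it contains no $O$-run with probability at most $\exp(-\sqrt n/(3l_n))$. These bounds are summable. Almost surely, therefore, for every $O$ and all large $n$ there is an $O$-run in $(n/2,n]$.

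Fix such an outcome with $\tau=\infty$, and let $x,i,s$ be as in the statement. The set of accumulation points is compact and its distance from $\Theta_j$ tends to zero. Hence there exist $\eta>0$ and a member $O\ni x$ of the base such that $s\,\partial_i\ell(\Theta_{j-1},y)\ge\eta$ for all $y\in O$ and all large $j$. Choose $r\in\N$ with $(1-\alpha^r)\eta-\alpha^rB\ge\eta/2$. For large $n$, every step $j$ of the run after its first $r$ steps satisfies $s\m_j^{(i)}\ge\eta/2$, and so $sU_j^{(i)}\ge\eta/(2B)$. Since $\gamma_j\ge\gamma_n$, these steps move the $i$-th component by at least $(l_n-r)\gamma_n\eta/(2B)$.
\end{proof}

\subsection{Trajectories with finitely many reductions}

On a bounded trajectory the learning rate can stop decreasing only if all sample gradients vanish in the limit, in which case no decay is needed.

\begin{prop}[Finitely many reductions]\label{prop:freeze}
Under \textup{(H1)} it holds almost surely on $\cA\cap\cE$ that $U_n\to0$ and $a(\Theta_n)\to0$, and hence $V(\Theta_n)\to0$. Under \textup{(H2)} it holds that $\P(\cA\cap\cE)=0$.
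\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
We work on $\cA\cap\{\tau=\infty\}$, where $\gamma_n$ eventually equals some $\gamma>0$. By \eqref{eq:levy} and \eqref{eq:basic}, almost surely
$\sum_n\|\Delta_n\|_*\le4B\sum_nq_n+2B<\infty$.
Thus $(\ell(\Theta_n,\cdot))_n$ is a Cauchy sequence for $\|\cdot\|_*$. The map $\theta\mapsto\ell(\theta,\cdot)$ is continuous for $\|\cdot\|_\infty$, and $\|\cdot\|_*$ is a weaker norm. It follows that
\begin{equation}\label{eq:fiber}
\ell(\vartheta,\cdot)=\ell(\vartheta',\cdot)\quad\text{for all accumulation points $\vartheta,\vartheta'$ of $(\Theta_n)$.}
\end{equation}
Under (H2), \eqref{eq:fiber} allows us to apply Lemma~\ref{lem:runs}. Since $\gamma_n\ln n\to\infty$, this contradicts the boundedness of $(\Theta_n)$.

Now assume (H1). By \eqref{eq:fiber} and compactness, $\ell(\Theta_n,\cdot)$ converges uniformly, so $\|\Delta_n\|_\infty\to0$. Taylor's formula and \eqref{eq:lip}, applied on the \emph{training} batch, give
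\begin{equation}\label{eq:descent}
\frac1M\sum_{m=1}^M\Delta_n(X_{n,m})\le-\gamma_n\ip{G_n}{\m_n}+\frac{L\gamma_n^2}2\|\m_n\|^2.
\end{equation}
The left side tends to zero. Multiplying by $(1-\alpha)/\gamma$ and inserting $(1-\alpha)G_n=\m_n-\alpha\m_{n-1}$ we get
\[
\bigl(1-(1-\alpha)L\gamma/2\bigr)\|\m_n\|^2\le\alpha\|\m_{n-1}\|\,\|\m_n\|+o(1).
\]
The finite number $u=\limsup_n\|\m_n\|$ therefore satisfies $(1-\alpha)(1-L\gamma/2)u^2\le0$. Hence $U_n=\m_n\to0$ and $G_n\to0$.

Finally, let $\delta>0$ be rational. By Lemma~\ref{lem:support}, $\P(\|G_n\|\ge\delta/2\mid\F_{n-1})\ge c$ on the event $\{n\le\tau,\ a(\Theta_{n-1})\ge\delta\}$. By L\'evy's lemma, almost surely on $\{G_n\to0\}$ only finitely many of these events occur. Thus $\|V(\Theta_n)\|\le a(\Theta_n)\to0$.
\end{proof}

\subsection{An occupation bound for regions with gradient noise}

The next result is the main estimate of this article. It holds for both optimizers and requires neither (H1) nor (H2).

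\begin{prop}[Occupation bound]\label{prop:occ}
Let $\delta>0$. Then there exist $r_0\in\N$ and $\eta,C>0$ such that the $\F_{j-1}$-measurable indicators
\[
J_j=\one\{r_0<j\le\tau,\ \gamma_{j-r_0}\le\eta,\ a(\Theta_{j-1})>\delta\}
\]
satisfy for all $(\F_n)$-stopping times $\sigma\le\sigma'\le\infty$ that
\begin{equation}\label{eq:occ}
\E\Bigl[\sum_{\sigma<j\le\sigma'}\gamma_jJ_j\Bigr]\le C+C\,\E\Bigl[\sum_{\sigma<j\le\sigma'}\gamma_jI_j\Bigr].
\end{equation}
In particular, for all $k\in\N$,
\begin{equation}\label{eq:level}
\E\Bigl[\sum_{j\colon K_j=k}J_j\Bigr]\le\frac{C(1+\nu_1)}{\nu_k}.
\end{equation}
\end{prop}

The idea is that a large gradient forces a large momentum. A small step along a large momentum lowers the loss at one of the recent training points, and Lemma~\ref{lem:basic} limits how often this can happen.

\begin{proof}[Proof of Proposition~\ref{prop:occ}]
Let $\chi=(1-\alpha)^2\delta^2/(64B)$. Choose $r_0\in\N$ with $\alpha^{r_0}B^2\le2\chi$. Then choose $\eta>0$ such that $\|\nabla\ell(\theta,x)-\nabla\ell(\theta',x)\|\le\chi/B$ for all $x\in S$ and $\theta,\theta'\in\B$ with $\|\theta-\theta'\|\le r_0B\eta$.

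Suppose that $J_j=1$ and $\|G_j\|\ge\delta/2$. Since $(1-\alpha)G_j=\m_j-\alpha\m_{j-1}$, some $n\in\{j-1,j\}$ satisfies $\|\m_n\|\ge(1-\alpha)\delta/4$, and so $\ip{\m_n}{U_n}\ge\|\m_n\|^2/B\ge4\chi$. We have $n\ge r_0$ and
\[
\m_n=(1-\alpha)\sum_{k=0}^{r_0-1}\alpha^kG_{n-k}+\alpha^{r_0}\m_{n-r_0}.
\]
The last term contributes at most $2\chi$ to $\ip{\m_n}{U_n}$, and the weights $(1-\alpha)\alpha^k$ sum to at most one. Hence there exist $k<r_0$ and a point $x$ of the training batch of step $n-k$ with $\ip{\nabla\ell(\Theta_{n-k-1},x)}{U_n}\ge2\chi$. As $n-k\ge j-r_0$, the segment from $\Theta_{n-1}$ to $\Theta_n$ lies within distance $r_0B\eta$ of $\Theta_{n-k-1}$. Thus \eqref{eq:delta} gives $\Delta_n(x)\le-\chi\gamma_n$. Lemma~\ref{lem:support}, applied to the functions $\Delta_n/\gamma_n$, now yields $\|\Delta_n\|_*\ge c\gamma_n\ge c\gamma_j$. We have shown for $2\le j\le\tau$ that
\[
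c\,\gamma_jJ_j\one\{\|G_j\|\ge\delta/2\}\le\|\Delta_{j-1}\|_*+\|\Delta_j\|_*.
\]
We sum this inequality and use \eqref{eq:basic}, in which the values of $\cL$ telescope:
\[
c\sum_{\sigma<j\le\sigma'}\gamma_jJ_j\one\{\|G_j\|\ge\delta/2\}
\le B^2\nu_1+2\sum_{\sigma<j\le\sigma'\wedge\tau}\|\Delta_j\|_*
\le B^2\nu_1+4B+4B^2\sum_{\sigma<j\le\sigma'}\gamma_jq_j.
\]
The variables $\gamma_j$, $J_j$, and $\one\{\sigma<j\le\sigma'\}$ are $\F_{j-1}$-measurable. By Lemma~\ref{lem:support}, $\P(\|G_j\|\ge\delta/2\mid\F_{j-1})\ge c$ on $\{J_j=1\}$. Moreover $\E[q_j\mid\F_{j-1}]=\E[I_j\mid\F_{j-1}]$. Taking expectations proves \eqref{eq:occ}.

For \eqref{eq:level} take $\sigma=\inf\{n\ge0\colon K_{n+1}\ge k\}$ and $\sigma'=\inf\{n\ge0\colon K_{n+1}>k\}$. Then $\sigma<j\le\sigma'$ means $K_j=k$, and at most one such $j$ has $I_j=1$.
\end{proof}

\section{Averaging with adaptive learning rates}\label{sec:avg}

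In this section we show that the iterates follow the differential equation $\dot\theta=-V(\theta)$ on windows of bounded length (Proposition~\ref{prop:avg}). The windows look backwards from the current time. For $T>0$ let
\[
\kappa(n,T)=\min\{k\in\N_0\colon t_n-t_k\le T\}.
\]
Then $\kappa(n,T)\to\infty$ as $n\to\infty$. If $\kappa(n,T)\ge1$, which is the case as soon as $\sum_{j\le n}\nu_j>T$, then
\begin{equation}\label{eq:window}
T\ge t_n-t_{\kappa(n,T)}>T-\gamma_{\kappa(n,T)}\ge T-\nu_1.
\end{equation}

\begin{definition}[Negligible sequences]\label{def:neg}
For a random sequence $y=(y_j)_{j\in\N}$ of vectors let
\[
[y]_{n,T}=\max_{\kappa(n,T)\le k\le l\le n}\Bigl\|\sum_{j=k+1}^l\gamma_jy_j\Bigr\|.
\]
We call $y$ negligible on an event $A$ if for every $T>0$
\begin{enumerate}
\item $\one_A[y]_{n,T}\to0$ as $n\to\infty$ and $\one_A[y]_{N_t,T}\to0$ as $t\to\infty$, both in probability, and
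\item in the case $\nu_k\ln k\to0$, also $\one_A[y]_{n,T}\to0$ almost surely.
\end{enumerate}
\end{definition}

This property is preserved under countable unions of events, and it holds if $y_j\to0$ almost surely on $A$. Since $N_t\to\infty$, it also holds if for all $\varepsilon,T>0$ there are a constant $C$ and a sequence $Z$, negligible on $A$, with $\limsup_n([y]_{n,T}-C[Z]_{n,T})\le\varepsilon$ on $A$.

\subsection{Estimates for centered noise}

We first treat noise that is carried by the steps counted in Proposition~\ref{prop:occ}.

\begin{lemma}[Centered noise is negligible]\label{lem:noise}
Let $r\in\N$, $\delta>0$, let $(J_j)$ be as in Proposition~\ref{prop:occ}, and for $j\in\N$ let $Z_j$ be an $\F_{j+r-1}$-measurable random vector in $\R^d$ with $\|Z_j\|\le2BJ_j$ and $\E[Z_j\mid\F_{j-1}]=0$. Then $Z$ is negligible on $\{\gamma_n\to0\}$.
\end{lemma}

For the almost sure statement we take a union bound over the positions $k$ in the sequence $(\nu_k)$. For a deterministic time $n$ the obstacle is that $\kappa(n,T)$ is not a stopping time. We replace it by an earlier stopping time after which the right side of \eqref{eq:occ} is bounded.

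\begin{proof}[Proof of Lemma~\ref{lem:noise}]
\emph{Step 1: a maximal inequality.} For every finite stopping time $\sigma$ and all $u,w>0$,
\begin{equation}\label{eq:max}
\P\Bigl(\exists\,l>\sigma\colon\Bigl\|\sum_{j=\sigma+1}^l\gamma_jZ_j\Bigr\|>u,\ \sum_{j=\sigma+1}^l\gamma_j^2J_j\le w\Bigm|\F_\sigma\Bigr)
\le2dr\exp\Bigl(-\frac{u^2}{8B^2d^2r^2w}\Bigr).
\end{equation}
It suffices to prove this for deterministic $\sigma$. Fix a component $i$, a sign $s$, and a residue class $j_0<j_1<\dots$ modulo $r$ of the indices above $\sigma$. A centered variable $Y$ with $|Y|\le b$ satisfies $\E[e^{hY}]\le e^{h^2b^2/2}$ by Hoeffding's lemma. Hence, for $h>0$,
\[
\exp\Bigl(\sum_{k<n}\bigl(hs\gamma_{j_k}Z_{j_k}^{(i)}-2h^2B^2\gamma_{j_k}^2J_{j_k}\bigr)\Bigr),\qquad n\in\N_0,
\]
is a supermartingale for $(\F_{j_n-1})_n$ which starts at one. On the event in \eqref{eq:max} one of these $2dr$ processes exceeds $\exp(hu/(dr)-2h^2B^2w)$. The maximal inequality for non-negative supermartingales, with $h=u/(4B^2drw)$, gives \eqref{eq:max}.

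\emph{Step 2: almost sure convergence.} Assume $\nu_k\ln k\to0$ and fix $u,T>0$. Let $E_j$ be the event that $J_j=1$ and that $\|\sum_{i=j}^l\gamma_iZ_i\|>u$ for some $l\ge j$ with $t_l-t_{j-1}\le T$. On $\{K_j=k\}$ such an $l$ satisfies $\sum_{i=j}^l\gamma_i^2\le T\nu_k$. By \eqref{eq:max} with $\sigma=j-1$ and by \eqref{eq:level},
\[
\sum_j\P(E_j)\le C\sum_k\nu_k^{-1}e^{-c/\nu_k}\le C\sum_ke^{-c/(2\nu_k)}<\infty.
\]
So almost surely only finitely many $E_j$ occur. Each non-zero sum in $[Z]_{n,T}$ can be started at its first index with $J_j=1$, and $\kappa(n,T)\to\infty$. Therefore $\limsup_n[Z]_{n,T}\le u$ almost surely.

\emph{Step 3: a criterion for convergence in probability.} Fix $T>0$. Let $\sigma\le\sigma'$ be finite stopping times, depending on a parameter that tends to infinity, such that pathwise
\begin{equation}\label{eq:crit}
\sigma\to\infty,\qquad\sigma\le\kappa(\sigma',T),\qquad\sum_{\sigma<j\le\sigma'}\gamma_jI_j\le T+\nu_1.
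\end{equation}
Let $u,h>0$. By \eqref{eq:occ} and Markov's inequality, $\sum_{\sigma<j\le\sigma'}\gamma_jJ_j\le1/h$ outside an event of probability at most $Ch$. If in addition $\gamma_{\sigma+1}\le h^2$, then $\sum_{\sigma<j\le\sigma'}\gamma_j^2J_j\le h$. Each sum in $[Z]_{\sigma',T}$ is a difference of two sums starting at $\sigma+1$. Hence \eqref{eq:max} gives
\[
\P\bigl([Z]_{\sigma',T}>2u,\ \gamma_j\to0\bigr)\le\P\bigl(\gamma_{\sigma+1}>h^2,\ \gamma_j\to0\bigr)+Ch+Ce^{-cu^2/h}.
\]
The first term on the right tends to zero because $\sigma\to\infty$. Letting then $h\to0$ shows that $[Z]_{\sigma',T}\to0$ in probability on $\{\gamma_j\to0\}$.

\emph{Step 4: choice of the stopping times.} For $\sigma'=N_t$ with $t>T$ take $\sigma=N_{t-T}$. Then $t_{\kappa(\sigma',T)}\ge t-T$ and $t_{\sigma'}-t_\sigma\le T+\nu_1$, so \eqref{eq:crit} holds. For $\sigma'=n$ define the $\F_k$-measurable variables
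\[
Q_k=\sum_{i=0}^{n-k-1}\nu_{K_{k+1}+i},\qquad 0\le k\le n.
\]
This is the value that $t_n-t_k$ would have if every step after time $k$ caused a reduction. The steps $j>k$ with $I_j=1$ use successive entries of $(\nu_i)$, starting at position $K_{k+1}$. Together with $K_1=1$ and $K_{j+1}\le K_j+1$ this gives
\[
\sum_{j=k+1}^n\gamma_jI_j\le Q_k,\qquad
\sum_{j=k+1}^n\nu_j\le Q_k\le t_n-t_k,\qquad
Q_{k-1}\le\nu_1+Q_k\quad(k\ge1).
\]
Let $\sigma=\min\{k\colon Q_k\le T+\nu_1\}$, a stopping time with $\sigma\le n$ because $Q_n=0$. The first inequality gives the last condition in \eqref{eq:crit}. The bound $\sum_{j=\sigma+1}^n\nu_j\le T+\nu_1$ forces $\sigma\to\infty$. If $\sigma\ge1$, then $t_n-t_\sigma\ge Q_\sigma\ge Q_{\sigma-1}-\nu_1>T$, so $\sigma\le\kappa(n,T)$. Thus \eqref{eq:crit} holds in this case too.
\end{proof}

\subsection{Approximation by the mean field}

On the remaining steps all sample gradients are small, and no cancellation is needed.

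\begin{prop}[Averaging]\label{prop:avg}
Assume \textup{(H1)} or \textup{(H2)}. Then the sequence $D_j=U_j-V(\Theta_{j-1})$ is negligible on $\cE$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
By Proposition~\ref{prop:freeze}, $D_j\to0$ almost surely on $\cA\cap\cE$. It remains to treat $A=\{\tau=\infty,\ \gamma_n\to0\}$. Let $\varepsilon>0$. The sequences with entries of norm at most $B_0$ form a compact space in the product topology, on which $\Psi$ is continuous. Hence there exist $r\in\N$, $\delta>0$ such that for all such sequences
\begin{equation}\label{eq:psi}
\max_{k<r}\|z_k-z_k'\|\le\delta\quad\Longrightarrow\quad\|\Psi(z)-\Psi(z')\|\le\varepsilon.
\end{equation}
Let $(J_j)$ be given by Proposition~\ref{prop:occ} for this $\delta$, and put
\[
H_j=\one\{j\le\tau\}\,\Psi\bigl(g_{j+r-1}(\Theta_{j-1}),\dots,g_j(\Theta_{j-1}),0,0,\dots\bigr),
\qquad Z_j=J_j\bigl(H_j-\E[H_j\mid\F_{j-1}]\bigr).
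\]
By Lemma~\ref{lem:noise}, $Z$ is negligible on $A$. On $A$ the following three statements hold for all large $j$.
\begin{itemize}
\item We have $\|U_{j+r-1}-H_j\|\le2\varepsilon$. Indeed, $U_n-\Psi(G_n,\dots,G_1,0,\dots)\to0$ because the bias corrections tend to one. Moreover $\|\Theta_{j-1+k}-\Theta_{j-1}\|\le rB\gamma_j\to0$ for $k<r$, so \eqref{eq:psi} applies by uniform continuity of $\nabla\ell$.
\item We have $\|\E[H_j\mid\F_{j-1}]-V(\Theta_{j-1})\|\le\varepsilon$, by independence and \eqref{eq:psi}.
\item If $J_j=0$, then $a(\Theta_{j-1})\le\delta$. In this case \eqref{eq:psi} and $\Psi(0)=0$ give $\|H_j\|\le\varepsilon$ and $\|V(\Theta_{j-1})\|\le\varepsilon$.
\end{itemize}
Consequently $\|U_{j+r-1}-V(\Theta_{j-1})-Z_j\|\le4\varepsilon$ for large $j$. Sums of $U_{j+r-1}-U_j$ over intervals telescope and have norm at most $2rB$. Since $(\gamma_j)$ is non-increasing, summation by parts gives $\|\sum_{j=k+1}^l\gamma_j(U_{j+r-1}-U_j)\|\le2rB\gamma_{k+1}$. Altogether
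$\limsup_n([D]_{n,T}-[Z]_{n,T})\le4\varepsilon T$ almost surely on $A$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{cor}[Approximate chain rule]\label{cor:chain}
Assume \textup{(H1)} or \textup{(H2)}, let $F\in C^1(\R^d,\R)$, and let $W=\ip{\nabla F}{V}$. Then the sequence
$y_j=\gamma_j^{-1}(F(\Theta_j)-F(\Theta_{j-1}))+W(\Theta_{j-1})$
is negligible on $\cE$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
By the mean value theorem $y_j=-\ip{\nabla F(\xi_j)}{U_j}+W(\Theta_{j-1})$ with $\xi_j$ between $\Theta_{j-1}$ and $\Theta_j$. On $\cA\cap\cE$ this tends to zero almost surely. On $\{\tau=\infty,\ \gamma_n\to0\}$ fix $h,T>0$, and let $\omega$ be the modulus of continuity of $\nabla F$ on $\B$. For large $n$, each interval $(k,l]$ in the definition of $[y]_{n,T}$ splits into at most $T/h+1$ blocks $(p,p']$ with $t_{p'}-t_p\le2h$. On such a block $|y_j+\ip{\nabla F(\Theta_p)}{D_j}|\le2B\,\omega(2Bh)$. Thus
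\[
[y]_{n,T}\le2BT\,\omega(2Bh)+(T/h+1)\bigl(\max\nolimits_\B\|\nabla F\|\bigr)[D]_{n,T}.
\]
As $h$ is arbitrary, the claim follows from Proposition~\ref{prop:avg}.
\end{proof}

\section{A priori bounds}\label{sec:bounds}

This section gives conditions under which $\P(\cE)=1$. Item (i) below allows any $\nu_1$: the rule itself removes learning rates that are too large for stability. Items (ii) and (iii) are pathwise bounds of a known type (cf.\ \cite[Subsection~5.1]{DJR} and \cite{DGJ,DGJR}), and we include their short proofs.

\begin{prop}[Boundedness of the iterates]\label{prop:bound}\leavevmode
\begin{enumerate}
\item For momentum SGD, \eqref{eq:lip} and \eqref{eq:diss} imply $\P(\cE)=1$.
\item For plain SGD with $\ell(\theta,x)=\|\theta-x\|^2$ and $\nu_1<1$ it holds that $\sup_n\|\Theta_n\|\le\|\Theta_0\|+C$.
\item For Adam with $\alpha^2<\beta$ the bound in \textup{(ii)} holds if there exists $R_0>0$ such that $\theta^{(i)}\partial_i\ell(\theta,x)\ge0$ for all $i$, $x$, $\theta$ with $|\theta^{(i)}|\ge R_0$.
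\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
(i) Let $\varrho_n=1+\max_{j\le n}\|\Theta_j\|$. By \eqref{eq:lip} we have $\|G_n\|,\|\m_n\|\le C\varrho_{n-1}$ and $\|\Delta_n\|_\infty\le C\varrho_{n-1}^2$. Integrating \eqref{eq:diss} along rays gives $\cL(\theta)\ge c\|\theta\|^2-C$. So for a suitable constant $C_0$ the variables $Y_n=C_0+\max_{j\le n}\cL(\Theta_j)$ satisfy $Y_n\ge c\varrho_n^2$. Lemma~\ref{lem:basic} yields $Y_n\le(1+Cq_n)Y_{n-1}$. By \eqref{eq:levy} the iterates are almost surely bounded on $\cA$.

Suppose now that $\gamma_n\to0$ and $\varrho_n\to\infty$. Let $n\to\infty$ along the times at which $\|\Theta_n\|>\max_{j<n}\|\Theta_j\|$. For fixed $k$ we have $\|\Theta_n-\Theta_{n-k-1}\|=o(\varrho_n)$, so \eqref{eq:lip} and \eqref{eq:diss} give $\ip{\Theta_n}{G_{n-k}}\ge(\lambda-o(1))\varrho_n^2$. Also $|\ip{\Theta_n}{G_{n-k}}|\le C\varrho_n^2$ for all $k<n$. Summing with the weights $(1-\alpha)\alpha^k$ shows that eventually $\ip{\Theta_n}{\m_n}>0$. Then $\|\Theta_{n-1}\|=\|\Theta_n+\gamma_n\m_n\|>\|\Theta_n\|$, a contradiction.

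(ii) Let $b=\max_{x\in S}\|x\|$. Then $\|\Theta_n\|\le|1-2\gamma_n|\,\|\Theta_{n-1}\|+2\gamma_nb$ and $2\gamma_n(1-\nu_1)\le1-|1-2\gamma_n|$. By induction $\|\Theta_n\|\le\max\{\|\Theta_0\|,b/(1-\nu_1)\}$.

(iii) Let $\rho=\alpha/\sqrt\beta<1$. We have $U_j^{(i)}=\sum_{k=1}^j(P_j)_{ii}(1-\alpha)\alpha^{j-k}G_k^{(i)}$. The $k$-th term has the sign of $G_k^{(i)}$ or vanishes. Its modulus is at most $(1-\beta)^{-1/2}\rho^{j-k}$, because $\vv_j^{(i)}\ge(1-\beta)\beta^{j-k}(G_k^{(i)})^2$. Let $R_1=\max\{R_0,|\Theta_0^{(i)}|\}$. If $\Theta_n^{(i)}>R_1$, let $l<n$ be the last time with $\Theta_l^{(i)}\le R_1$. Then $G_k^{(i)}\ge0$ for $l+2\le k\le n$, and hence
\[
\Theta_n^{(i)}\le R_1+\frac{\nu_1}{\sqrt{1-\beta}}\sum_{j=l+1}^n\sum_{k=1}^{l+1}\rho^{j-k}
\le R_1+\frac{\nu_1}{\sqrt{1-\beta}\,(1-\rho)^2}.
\]
The lower bound is symmetric.
\end{proof}

\section{Convergence analysis for the test loss rule}\label{sec:main}

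We can now prove the general convergence theorem and derive the results announced in the introduction. We use Sard's theorem \cite{Sard} in the form that the critical values of a function in $C^k(\R^k,\R)$ have Lebesgue measure zero.

\subsection{The general convergence theorem}

\begin{theorem}[Momentum SGD and Adam with the test loss rule]\label{thm:main}
Assume Framework~\ref{fw}, assume \textup{(H1)} or \textup{(H2)}, let $F\in C^1(\R^d,\R)$, and let $W=\ip{\nabla F}{V}$. Then the following statements hold.
\begin{enumerate}
\item Almost surely on $\cE$ it holds that $\liminf_nW(\Theta_n)\le0$.
\item If $W\ge0$, $F_*=\inf F>-\infty$, and $F=F_*$ on $\{W=0\}$, then $\one_\cE(F(\Theta_n)-F_*)\to0$ as $n\to\infty$ and $\one_\cE(F(\Theta_{N_t})-F_*)\to0$ as $t\to\infty$, both in probability.
\item If $W\ge0$, $F(\{W=0\})$ has empty interior, and $\nu_k\ln k\to0$, then almost surely on $\cE$ the sequence $F(\Theta_n)$ converges and $W(\Theta_n)\to0$.
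\item If $\nu_k\ln k\not\to0$, then $a(\lim_n\Theta_n)=0$ almost surely on the event that $(\Theta_n)$ converges.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:chain}, $F$ hardly increases on a late window and decreases at a definite speed while $W$ is bounded away from zero. Items (i)--(iii) follow from this by the usual Lyapunov arguments.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\{\tau=\infty\}$. Let $\Gamma=\max_\B F-\min_\B F$ and let $y$ be as in Corollary~\ref{cor:chain}. For $\kappa(n,T)\le k\le n$ we have
\begin{equation}\label{eq:energy}
F(\Theta_n)\le F(\Theta_k)-\sum_{j=k+1}^n\gamma_jW(\Theta_{j-1})+[y]_{n,T}.
\end{equation}

(i) Convergence in probability implies almost sure convergence along a subsequence. So almost surely $\liminf_n[y]_{n,T}=0$ for all $T\in\N$. If $W(\Theta_n)\ge w>0$ for all large $n$, then \eqref{eq:window} and \eqref{eq:energy} give $\liminf_n[y]_{n,T}\ge w(T-\nu_1)-\Gamma$, which is positive for large $T$.

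(ii) Let $\varepsilon>0$. By compactness there exists $w>0$ with $W\ge w$ on $\B\cap\{F\ge F_*+\varepsilon\}$. Choose $T$ with $w(T-\nu_1)>\Gamma+\varepsilon$. Suppose that $\kappa(n,T)\ge1$ and $[y]_{n,T}\le\varepsilon$. By \eqref{eq:window} and \eqref{eq:energy} there exists $k\in[\kappa(n,T),n]$ with $F(\Theta_k)<F_*+\varepsilon$. Applying \eqref{eq:energy} with this $k$ gives $F(\Theta_n)\le F_*+2\varepsilon$. This implication is pathwise, so it also applies to $n=N_t$. Corollary~\ref{cor:chain} now gives the claim.

(iii) Fix an outcome with $[y]_{n,T}\to0$ for all $T$, and suppose that $F(\Theta_n)$ does not converge. The set $F(\B\cap\{W=0\})$ is compact with empty interior. Hence there are an interval $[v,v+\varepsilon]$ with $\varepsilon>0$, lying strictly between the lower and upper limits of $F(\Theta_n)$, and a number $w>0$ with $W\ge w$ on $\B\cap F^{-1}([v,v+\varepsilon])$. Let $T=\nu_1+\varepsilon/w$. There exist $k<n$ with $[y]_{n,T}\le\varepsilon$ and
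\[
F(\Theta_k)<v,\qquad F(\Theta_n)>v+\varepsilon,\qquad F(\Theta_j)\in[v,v+\varepsilon]\quad\text{for }k<j<n.
\]
If $k\ge\kappa(n,T)$, then \eqref{eq:energy} gives $F(\Theta_n)<v+\varepsilon$. Otherwise $k<\kappa(n,T)<n$, and \eqref{eq:energy} started at $\kappa(n,T)$ gives $F(\Theta_n)\le v+\varepsilon-w(T-\nu_1)+\varepsilon=v+\varepsilon$. Both cases are impossible, so $F(\Theta_n)$ converges.

On $\cA$ we have $W(\Theta_n)\to0$ almost surely by Proposition~\ref{prop:freeze}. On $\{\gamma_n\to0\}$ let $h>0$. By \eqref{eq:energy} and the convergence of $F(\Theta_n)$, the sums $\sum_{\kappa(n,h)<j\le n}\gamma_jW(\Theta_{j-1})$ tend to zero. Their total weight tends to $h$ by \eqref{eq:window}, and the points $\Theta_{j-1}$ involved lie within distance $Bh$ of $\Theta_n$. Since $W$ is uniformly continuous on $\B$ and $h$ is arbitrary, $W(\Theta_n)\to0$.

(iv) If $\Theta_n\to\vartheta$ with $a(\vartheta)>0$, then outside a fixed null set Lemma~\ref{lem:runs} applies. The numerator there tends to zero, so $\nu_n\ln n\le\gamma_n\ln n\to0$, contrary to the assumption.
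\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Hypothesis (H1) holds, and $\P(\cE)=1$ by Proposition~\ref{prop:bound}(i). Apply Theorem~\ref{thm:main} with $F=\cL$, so that $W=\|\nabla\cL\|^2$. By \eqref{eq:diss} both $\cL(\theta)$ and $\|\nabla\cL(\theta)\|$ tend to infinity with $\|\theta\|$. Therefore $\cC$ is non-empty, and $\dist(\theta,\cC)\to0$ whenever $\nabla\cL(\theta)\to0$ or $\cL(\theta)\to\min\cL$. The remark on $\cL\in C^d$ is Sard's theorem.
\end{proof}

The same proof shows that the condition $\nu_1L<2$ in Theorem~\ref{thm:intro} can be replaced by (H2).

\subsection{Quadratic optimization problems}

For Adam the objective need not be a Lyapunov function of the mean field. It is one if the gradient noise is symmetric, by the following lemma. The role of symmetry was identified in \cite{DDJW}.

\begin{lemma}[The Adam vector field under symmetric noise]\label{lem:sym}
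Consider Adam, let $\theta\in\R^d$, $i\in\{1,\dots,d\}$, and assume that $\partial_i\ell(\theta,X_{1,1})-\partial_i\cL(\theta)$ is symmetrically distributed. Then $\operatorname{sign}V^{(i)}(\theta)=\operatorname{sign}\partial_i\cL(\theta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Write $g_{-k}^{(i)}(\theta)=u+\xi_k$ with $u=\partial_i\cL(\theta)$ and independent symmetric $\xi_k$. Then $V^{(i)}(\theta)=(1-\alpha)\sum_k\alpha^k\E[\phi_k(u+\xi_k)]$, where
$\phi_k(z)=z/(\zeta+\sqrt{(1-\beta)\beta^kz^2+Y_k})$
and $Y_k\ge0$ is independent of $\xi_k$. The function $\phi_k$ is odd and strictly increasing. Hence
$2\,\E[\phi_k(u+\xi_k)]=\E[\phi_k(\xi_k+u)-\phi_k(\xi_k-u)]$ has the sign of $u$.
\end{proof}

\begin{cor}[Mean square convergence and a zero-one law]\label{cor:quad}
Let $\mathfrak d=d$, $\ell(\theta,x)=\|\theta-x\|^2$, $\vartheta=\E[X_{1,1}]$, assume $\E[\|\Theta_0\|^2]<\infty$, and assume that either
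\begin{enumerate}[label=(\alph*)]
\item the method is plain SGD, $\nu_1<1$, and $S$ has at least two points, or
\item the method is Adam, $\alpha^2<\beta$, $S$ lies in no affine hyperplane, and every component of $X_{1,1}-\vartheta$ is symmetrically distributed.
\end{enumerate}
Then
\[
\lim_{n\to\infty}\E\bigl[\|\Theta_n-\vartheta\|^2\bigr]=\lim_{t\to\infty}\E\bigl[\|\Theta_{N_t}-\vartheta\|^2\bigr]=0,
\qquad
\P(\Theta_n\to\vartheta)=\begin{cases}1&\text{if }\nu_k\ln k\to0,\\0&\text{otherwise.}\end{cases}
\]
If symmetry is dropped in \textup{(b)} and $\nu_k\ln k\to0$, then $V(\Theta_n)\to0$ almost surely.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
In case (a), (H1) holds with $L=2$. In case (b), $\ell(\theta',\cdot)=\ell(\theta,\cdot)$ forces $\theta'=\theta$, since otherwise $S$ would lie in the hyperplane bisecting $\theta$ and $\theta'$. Any $x\in S\setminus\{\theta\}$ then verifies (H2). In both cases $\sup_n\|\Theta_n\|\le\|\Theta_0\|+C$ by Proposition~\ref{prop:bound}, and $a(\vartheta)>0$. For $F(\theta)=\|\theta-\vartheta\|^2$ the function $W$ is non-negative and vanishes only at $\vartheta$; in case (b) this follows from Lemma~\ref{lem:sym}. Theorem~\ref{thm:main} and dominated convergence give the displayed claims.

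For the last claim note that $V^{(i)}(\theta)=v_i(\theta^{(i)})$ for a continuous $v_i\colon\R\to\R$. Take $F(\theta)=\int_0^{\theta^{(i)}}v_i(u)\,\mathrm du$, so that $W=(V^{(i)})^2$. By Sard's theorem in dimension one, Theorem~\ref{thm:main}(iii) applies.
\end{proof}

For plain SGD, multiplying $\ell$ by a positive constant has the same effect as multiplying $(\nu_k)$ by it. Case (a) therefore contains both Theorem~1.1 and Theorem~7.1 of \cite{DJR}.

\subsection{Training of neural networks}

The next result applies to feedforward networks of any depth with a smooth activation, such as GELU or tanh. The only structural property it uses is that each output has its own bias parameter.

\begin{cor}[Smooth neural networks]\label{cor:ann}
Let $p\in\{1,\dots,d\}$, let $\cN\in C^\infty(\R^d\times\R^{\mathfrak d-1},\R^p)$ satisfy $\partial\cN^{(k)}/\partial\theta^{(i)}=\one\{i=k\}$ for $i,k\le p$, write the points of $S$ as $(u,y)\in\R^{\mathfrak d-1}\times\R$, and assume that either
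\begin{enumerate}[label=(\alph*)]
\item $p=1$, $\ell(\theta,(u,y))=(\cN(\theta,u)-y)^2$, and $S$ contains two points $(u_0,y_0)\ne(u_0,y_1)$, or
\item $p\ge2$, $y\in\{1,\dots,p\}$ on $S$, and $\ell(\theta,(u,y))=\ln\bigl(\sum_k e^{\cN^{(k)}(\theta,u)}\bigr)-\cN^{(y)}(\theta,u)$.
\end{enumerate}
Then for both optimizers and every $\nu_1$ it holds almost surely on $\cE$ that $\gamma_n\to0$ and that the limit of $(\Theta_n)$, if it exists, is a zero of $V$. For momentum SGD with $\nu_k\ln k\to0$ it holds almost surely on $\cE$ that $\cL(\Theta_n)$ converges and $\nabla\cL(\Theta_n)\to0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:ann}]
We verify (H2). In case (a),
\[
\ell(\theta,(u_0,y_0))-\ell(\theta,(u_0,y_1))=(y_1-y_0)\bigl(2\cN(\theta,u_0)-y_0-y_1\bigr).
\]
So $\ell(\theta,\cdot)$ determines $\cN(\theta,u_0)$, and hence the two numbers $\partial_1\ell(\theta,(u_0,y_j))=2(\cN(\theta,u_0)-y_j)$. At least one of them is non-zero. In case (b), $\partial_y\ell(\theta,(u,y))=e^{-\ell(\theta,(u,y))}-1<0$ for all $\theta$, where $\partial_y$ is the derivative in the bias $\theta^{(y)}$. Proposition~\ref{prop:freeze} now gives $\gamma_n\to0$. Theorem~\ref{thm:main}(i) with $F(\theta)=\pm\theta^{(i)}$ identifies the possible limits. The last claim follows from Theorem~\ref{thm:main}(iii) with $F=\cL\in C^\infty$ and Sard's theorem.
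\end{proof}

\subsection{Convergence rates}

Our final result shows that, in the presence of noise, a positive fraction of the steps cause a reduction. The rule then has the same convergence rates as the deterministic schedule $(\nu_n)$.

\begin{theorem}[Rates for plain SGD]\label{thm:rates}
Consider plain SGD, assume \textup{(H1)}, let $R\in\N$ satisfy $\P(\tau_R=\infty)=1$ and $a(\theta)>0$ for all $\|\theta\|\le R$, and let $\nu_k=b(k+s)^{-p}$ with $b>0$, $s\ge0$, $p\in(0,1]$. Then there exist $c,C>0$ such that for all large $n$
\begin{enumerate}
\item it holds that $\P(\nu_n\le\gamma_n\le C\nu_n)\ge1-e^{-cn}$,
\item it holds that $\frac1n\sum_{j=n}^{2n-1}\E[\|\nabla\cL(\Theta_j)\|^2]\le C(n^{p-1}+n^{-p})$, and
\item it holds that $cn^{-p}\le\E[\|\Theta_n-\vartheta\|^2]\le Cn^{-p}$, provided that $\vartheta\in\R^d$, $\mu>0$ satisfy $\ip{\theta-\vartheta}{\nabla\cL(\theta)}\ge\mu\|\theta-\vartheta\|^2$ for all $\theta$, with $2\mu b>1$ if $p=1$.
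\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:bound}(ii), Theorem~\ref{thm:rates} applies with $\mu=2$ in case (a) of Corollary~\ref{cor:quad} whenever $\Theta_0$ is bounded. For $p=1/2$, item (ii) is the usual non-convex rate $n^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(i) Let $\delta=\min_{\|\theta\|\le R}a(\theta)>0$. By Lemma~\ref{lem:support}, $\P(\|G_n\|\ge\delta/2\mid\F_{n-1})\ge c$. By \eqref{eq:descent}, $\|\Delta_n\|_\infty\ge\gamma_n(1-\nu_1L/2)\|G_n\|^2$. A second application of Lemma~\ref{lem:support} gives $\E[\|\Delta_n\|_*\mid\F_{n-1}]\ge c\gamma_n$. In view of \eqref{eq:basic}, the variables
\[
Y_n=2B^2I_n+\gamma_n^{-1}\bigl(\cL(\Theta_{n-1})-\cL(\Theta_n)\bigr)
\]
satisfy $|Y_n|\le3B^2$ and $\E[Y_n\mid\F_{n-1}]\ge c$. By the Azuma--Hoeffding inequality, $\sum_{j\le n}Y_j\ge cn$ with probability at least $1-e^{-cn}$. On the other hand, summation by parts and $1/\nu_k\le Ck$ give
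$\sum_{j\le n}Y_j\le2B^2K_n+2B/\gamma_n\le CK_n$.
Hence $cn\le K_n\le n$ with probability at least $1-e^{-cn}$. This proves (i) and shows that $\E[\gamma_n^2]\le C\nu_n^2$.

(ii) By \eqref{eq:lip} and $\gamma_j\ge\nu_j$,
\[
\E[\cL(\Theta_j)]\le\E[\cL(\Theta_{j-1})]-\nu_j\E[\|\nabla\cL(\Theta_{j-1})\|^2]+C\nu_j^2.
\]
Sum over $n<j\le2n$ and divide by $n\nu_{2n}$.

(iii) The numbers $e_n=\E[\|\Theta_n-\vartheta\|^2]$ satisfy
\[
e_n=e_{n-1}-2\,\E\bigl[\gamma_n\ip{\Theta_{n-1}-\vartheta}{\nabla\cL(\Theta_{n-1})}\bigr]+\E\bigl[\gamma_n^2\|G_n\|^2\bigr].
\]
The last term lies between $c\nu_n^2$ and $C\nu_n^2$. The assumption and continuity force $\nabla\cL(\vartheta)=0$, so the scalar product lies between $\mu\|\Theta_{n-1}-\vartheta\|^2$ and $L\|\Theta_{n-1}-\vartheta\|^2$. By (i) there are constants $c_1,C_1>0$ such that for large $n$
\[
(1-C_1\nu_n)e_{n-1}+c_1\nu_n^2\le e_n\le(1-2\mu\nu_n)e_{n-1}+C_1\nu_n^2,
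\]
with both brackets non-negative. We finish with the standard induction (cf.\ \cite{Chung}), started at a large index. We have $\nu_{n-1}-\nu_n=(\iota+o(1))\nu_n^2$, where $\iota=0$ for $p<1$ and $\iota=1/b<2\mu$ for $p=1$. For large $A$ the bound $e_{n-1}\le A\nu_{n-1}$ thus implies
\[
e_n\le A\nu_n-\bigl(A(2\mu-\iota-o(1))-C_1\bigr)\nu_n^2\le A\nu_n.
\]
For $0<A'\le c_1/C_1$ the bound $e_{n-1}\ge A'\nu_n$ implies $e_n\ge A'\nu_n\ge A'\nu_{n+1}$. Since $c_1\nu_n^2\le e_n<\infty$ for large $n$, both inductions can be started.
\end{proof}

\end{document}
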